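\documentclass[]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Resolvent growth and decomposability]{Resolvent Growth and Decomposability of Operators with Free Real and Imaginary Parts}
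\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=p+iq$, where $p$ and $q$ are freely independent Hermitian contractions with arbitrary distributions. We prove that $\norm{(X-z)^{-1}}\le\exp(C/d)$, where $d>0$ is the distance from $z$ to the support of the Brown measure of $X$ and $C$ is universal. This order of growth is optimal, already among operators with finitely many atoms. The bound comes from a uniform version of Bishop's property $(\beta)$, which also shows that $X$ is decomposable and is the sum of a normal and a quasinilpotent operator. The same estimates hold with high probability, and with constants independent of the dimension, for $P_n+iUQ_nU^*$, where $P_n$ and $Q_n$ are any Hermitian matrices of norm at most one and $U$ is a Haar unitary matrix.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(M,\tau)$ is a von Neumann algebra equipped with a faithful normal tracial state. Brown \cite{Brown} attached to each $T\in M$ a probability measure $\mu_T$ on $\C$ that plays the role of the eigenvalue distribution. When $T$ is not normal, this measure may say little about $T$ as an operator. Its support can be smaller than the spectrum $\sigma(T)$, even for $R$-diagonal operators \cite{HL} and for free circular perturbations \cite{DPZ}. The matrix form of this problem is spectral instability: the resolvent of an $n\times n$ contraction can be exponentially large in $n$ at a fixed distance from all of its eigenvalues. We show that neither phenomenon occurs when the real and imaginary parts are in general position.

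\begin{definition}\label{def:X}
We write $X=p+iq$, where $p,q\in(M,\tau)$ are Hermitian, freely independent, and of norm at most $1$. Their spectral measures $\mu_p,\mu_q$ are otherwise arbitrary.

We write $X_n=P_n+iUQ_nU^*$, where $P_n,Q_n\in M_n(\C)$ are deterministic Hermitian matrices of norm at most $1$ and $U$ is a Haar unitary matrix.
\end{definition}

Most work on $X$ has concerned the computation of $\mu_X$. Jarosz and Nowak \cite{JN} proposed a method based on the Quaternionic Green's function, and a general algorithm is given in \cite{BSS}. There are formulas when $q$ is semicircular \cite{HH1}, when $q$ is free Poisson \cite{LNSZ}, and when $p$ and $q$ have two atoms \cite{Zhou1}. Our starting point is the paper of Zhou \cite{Zhou2}, which treats $p,q$ with finitely many atoms. There the boundary of $\mu_X$ is described, heuristically in general, as the set of $z=x+iy$ for which the Cauchy transforms of $p$ and $q$ satisfy
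\begin{equation}\label{eqn:boundary}
G_p\Big(x+\frac mg\Big)=g,\qquad G_q\Big(y+\frac{1-m}{ig}\Big)=ig
\end{equation}
for some $g\in\C\setminus(\R\cup i\R)$ and $m\in\R$.

Here we ask how much of the operator $X$ is controlled by $\mu_X$. The main result (Theorem \ref{thm:free}) is that there is a universal constant $K$ such that
\begin{equation}\label{eqn:main}
\norm{\xi(z_0)}\le e^{K/r}\sup_{|z-z_0|<r}\norm{(X-z)\xi(z)}
\end{equation}
for every vector-valued holomorphic function $\xi$ on every disc of radius $r\le1$. The disc may lie inside the spectrum. The same inequality holds for $X_n$ with probability at least $1-n^{-A}$, with $K$ depending only on $A$ (Theorem \ref{thm:matrix}). This has the following consequences (Theorem \ref{thm:structure}), both for $X$ and, with high probability, for $X_n$. The constants depend neither on the distributions nor on the dimension.
\begin{enumerate}
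\item The operator $X$ is decomposable in the sense of Foia\c{s}, its spectrum is $\supp\mu_X$, and
\begin{equation}\label{eqn:resolvent}
\norm{(X-z)^{-1}}\le\exp\big(C/\dist(z,\supp\mu_X)\big).
\end{equation}
The restriction to any invariant subspace obeys the same bound in terms of its own spectrum. In particular, after any perturbation of norm $\epsilon<1$, the eigenvalues of $X_n$ stay within $C/\log(1/\epsilon)$ of $\sigma(X_n)$.
\item There is a Schur form $X=N+V$ in which $N$ is normal with distribution $\mu_X$ and $\norm{V^k}^{1/k}\le C/\log k$.
\item The operators $|X^k|^{1/k}$ converge in norm, with error at most $C/\sqrt k$.
\end{enumerate}
Apart from the value of $C$, which our proof does not provide, \eqref{eqn:resolvent} cannot be improved (Theorem \ref{thm:sharp}).

The closest earlier results are these. Dykema and Haagerup \cite{DH} proved that DT-operators are strongly decomposable. These include the circular operator, which is the case of two semicircular elements with equal variances. The resolvent of the circular operator grows like $d^{-3/2}$ at distance $d$ from its spectrum \cite{HKS}. Equality of the spectrum with the support of the Brown measure was proved by Hall and Ho \cite{HH2} for elliptic additions under support assumptions, and by Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ} for all polynomials in free semicircular variables. Dykema, Sukochev and Zanin \cite{DSZ} wrote every $T\in M$ as $N+V$ with $N$ normal and $\mu_V=\delta_0$. Dykema, Noles and Zanin \cite{DNZ} studied when $V$ is quasinilpotent and when $|T^k|^{1/k}$ converges in norm. We obtain a quasinilpotent $V$ for one ordering of the spectrum, and we do not prove strong decomposability. For matrices, Gaussian perturbations are known to control the pseudospectrum up to powers of $n$ \cite{BKMS}.

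The proof does not compute $\mu_X$. If $\xi$ is an approximate eigenvector of $X$, then the plane spanned by $\xi$ and $p\xi$ lies in a cyclic subspace of $p$ and almost lies in a cyclic subspace of $q$. Freeness allows two such subspaces to share at most two dimensions, so a trace inequality is almost an equality. The comparison of traces is in the spirit of Julg and Valette \cite{JV} and Linnell \cite{Linnell}. It forces a holomorphic family of approximate eigenvectors to satisfy a vector form of \eqref{eqn:boundary} on a set of positive area, with constant $g$. A Cauchy transform cannot be too close to a constant on such a set, and this is the source of the factor $e^{K/r}$.

Section \ref{sec:prelim} collects background and two lemmas. Section \ref{sec:free} proves \eqref{eqn:main} for $X$, and Section \ref{sec:matrix} proves it for $X_n$. Section \ref{sec:structure} derives the consequences listed above. Section \ref{sec:atoms} gives the atomic examples that show optimality.

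\section{Preliminaries}\label{sec:prelim}

We write $z=x+iy$, and $D(z,r)$ is the open disc with center $z$ and radius $r$. Inner products are linear in the first variable, $\tr$ is the unnormalized trace, and $\norm\cdot_2$ is the Hilbert--Schmidt norm. The algebra $M$ acts normally and faithfully on a Hilbert space $H$. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Brown measure and invariant subspaces}
The Brown measure of $T\in M$ is $\mu_T=\frac1{2\pi}\nabla^2\tau(\log|T-z|)$. If $P\in M$ is a $T$-invariant projection, then by \cite{Brown}
\begin{equation}\label{eqn:additive}
\mu_T=\tau(P)\,\mu_{PTP}+\tau(1-P)\,\mu_{(1-P)T(1-P)},
\end{equation}
where the measures on the right are computed in the corner algebras.

Haagerup and Schultz \cite[Theorem 1.1]{HS} showed that for each Borel set $B$ there is a largest $T$-invariant projection $P(T,B)\in M$ on whose range $T$ has Brown measure concentrated on $B$. Its trace is $\mu_T(B)$. We write $T_B$ for the restriction of $T$ to $P(T,B)H$ and $T^B$ for the compression of $T$ to the orthogonal complement. The Brown measure of $T^B$ is concentrated on $\C\setminus B$, and hence
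\begin{equation}\label{eqn:dual}
1-P(T,B)=P(T^*,\{\bar z:z\notin B\}).
\end{equation}
They also showed that $|T^k|^{1/k}$ converges strongly to the positive operator $|T|_\infty$ whose spectral projection for $[0,\rho]$ is $P(T,\{|z|\le\rho\})$ \cite[Section 8]{HS}.

\subsection{Decomposable and stable operators}
An operator $T$ is \emph{decomposable} if for every cover of $\C$ by two open sets $O_1,O_2$ there are closed invariant subspaces with $H=H_1+H_2$ and $\sigma(T|_{H_j})\subset O_j$. It has \emph{property $(\beta)$} if, for holomorphic $H$-valued functions $\xi_k$ on any open set, $(T-z)\xi_k(z)\to0$ locally uniformly implies $\xi_k\to0$ locally uniformly. We use the following known results.

\begin{theorem}\label{thm:known}
If $T$ and $T^*$ have property $(\beta)$, then $T$ is decomposable \cite[Theorems 1.2.29 and 2.5.19]{LN}. If $T\in M$ is decomposable, then $\sigma(T)=\supp\mu_T$, and $\sigma(T_B)\subset\overline B$ and $\sigma(T^B)\subset\overline{\C\setminus B}$ for every Borel set $B$ \textup{(\cite[Section 9]{HS}, \cite[Proposition 3.1]{DNZ})}.
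\end{theorem}

\begin{definition}
An operator $T$ on $H$ is \textbf{$K$-stable} if
\[
\norm{\xi(z_0)}\le e^{K/r}\sup_{z\in D(z_0,r)}\norm{(T-z)\xi(z)}
\]
for all $z_0\in\C$, all $0<r\le1$ and all holomorphic $\xi:D(z_0,r)\to H$.
\end{definition}

A $K$-stable operator has property $(\beta)$.

\begin{lemma}\label{lem:resolvent}
Let $T$ be $K$-stable and let $S$ be its restriction to a non-zero closed invariant subspace. If $0<r\le1$ and $\dist(z,\sigma(S))\ge r$, then $\norm{(S-z)^{-1}}\le e^{K/r}$. If $\norm T\le2$, then $\norm{(S-z)^{-1}}\le\exp(5K/\dist(z,\sigma(S)))$ for all $z\notin\sigma(S)$.
\end{lemma}
\begin{proof}
For the first claim, apply the definition to $w\mapsto(S-w)^{-1}\eta$. The second claim is trivial if $|z|\ge3$. Otherwise take $r=\dist(z,\sigma(S))/5$.
\end{proof}

\subsection{Cyclic subspaces in the free product}\label{sec:product}
Let $H=L^2(W^*(p,q),\tau)\otimes\ell^2$. Every normal representation of $W^*(p,q)$ on a separable space embeds in this one. Since a holomorphic function has separable range, it is enough to prove \eqref{eqn:main} on this $H$.

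The first tensor factor is the orthogonal sum of $\C1$, the reduced words beginning with a letter from $W^*(p)$, and those beginning with a letter from $W^*(q)$; see \cite{VDN}. Let $e_0$ be the projection of $H$ corresponding to the first summand. Let $e_p$ correspond to the first and third summands, and $e_q$ to the first and second. Then
\begin{equation}\label{eqn:sum}
e_p+e_q=1+e_0 .
\end{equation}
The free product construction identifies $H$ with $L^2(\mu_p;e_pH)$ so that $p$ is multiplication by the variable and $e_pH$ consists of the constant functions. In particular, for bounded Borel functions $\phi,\phi'$,
\begin{equation}\label{eqn:free}
\ip{\phi(p)u}{\phi'(p)u'}=\ip\phi{\phi'}_{L^2(\mu_p)}\ip u{u'},\qquad u,u'\in e_pH .
\end{equation}
For $\xi\in H$, let $\Cy_p(\xi)$ be the projection onto the closed span of $\xi,p\xi,p^2\xi,\dots$ All of this, and the next lemma, applies equally to $q$.

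\begin{lemma}\label{lem:cyclic}
Let $\Cy=\Cy_p(\xi)$ and $\Cy'=\Cy_p(\xi')$. Then
\[
\norm{\Cy e_p}_2^2\le1,\qquad\norm{\Cy'\Cy e_p}_2^2=\tr\big((\Cy'e_p)^*\,\Cy e_p\big).
\]
\end{lemma}
\begin{proof}
On $L^2(\mu_p;e_pH)$ the projection $\Cy$ acts pointwise, by the projection $\pi(t)$ onto $\C\xi(t)$. Similarly $\Cy'$ acts by $\pi'(t)$. Summing over an orthonormal basis of the constant functions gives $\norm{\Cy e_p}_2^2=\int\tr\pi(t)\,d\mu_p(t)\le1$. In the same way, both sides of the identity equal $\int\tr(\pi'(t)\pi(t))\,d\mu_p(t)$.
\end{proof}

\subsection{Cauchy transforms}
The next lemma says how close $G_p(\omega)=\int(\omega-t)^{-1}d\mu_p(t)$ can be to a constant. The quotient in its proof is the Liv\v{s}ic characteristic function \cite{Livsic} of a rank one perturbation of multiplication by $t$ on $L^2(\mu_p)$.

\begin{lemma}\label{lem:cauchy}
Let $g\in\C\setminus\R$. Let $E$ be a compact set of area $|E|>0$ in the component of $\C\setminus\R$ that contains $1/g$, and suppose $0<h\le|\Im\omega|\le h'$ on $E$. Then there is $\omega\in E$ with
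\[
\log\frac{|\Im g|}{|G_p(\omega)-g|}\le\frac{|\Im(1/g)|}{h}\,\log\Big(1+\frac{8h'}{|E|^{1/2}}\Big).
\]
\end{lemma}
\begin{proof}
By symmetry we work in the upper half-plane, so that $g$ and $G_p(\omega)$ lie in the lower half-plane. The function $\Phi=\log(|G_p-\bar g|/|G_p-g|)$ is positive and superharmonic, and it dominates the left-hand side. Consider the Green potential
\[
W(\omega)=\frac1{|E|}\int_E\log\Big|\frac{\omega-\bar w}{\omega-w}\Big|\,d^2w .
\]
It is continuous, harmonic off $E$, and vanishes on $\R$ and at infinity. The integrand is at most $\log(1+2h'/|\omega-w|)$, and the mean of $|\omega-w|^{-1}$ over $E$ is at most $2(\pi/|E|)^{1/2}$. By Jensen's inequality, $W\le\Lambda:=\log(1+8h'|E|^{-1/2})$. The minimum principle gives $\Phi\ge(\min_E\Phi)W/\Lambda$ on the half-plane. As $t\to\infty$, we have $t\Phi(it)\to2\Im(1/g)$, while $tW(it)$ tends to a limit that is at least $2h$. Hence $\min_E\Phi\le\Lambda\Im(1/g)/h$.
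\end{proof}

\section{Stability of $X=p+iq$}\label{sec:free}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:free}
There is a universal constant $K$ such that $X=p+iq$ is $K$-stable whenever $p,q\in(M,\tau)$ are freely independent Hermitian contractions.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item Reduce to excluding a holomorphic family of very accurate approximate eigenvectors.
\item Show that such a family determines parameters $m$ and $g$ as in \eqref{eqn:boundary}, and that $g$ is an affine function of $z$.
\item Exclude the case of a non-constant $g$.
\item Exclude the case of a constant $g$.
\end{enumerate}

\subsection{Preliminary reductions}
We work on the space $H$ of Section \ref{sec:product}. It suffices to prove a weaker inequality.

\begin{proposition}\label{prop:three}
There is a universal integer $\nu\ge1$ with the following property. If $D=D(z_0,r)$ with $r\le1$, and $\xi:D\to H$ is holomorphic with $\norm\xi\le1$ on $D$, then
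\[
\big(e^{-1/r}\norm{\xi(z_0)}\big)^\nu\le\sup_{z\in D}\norm{(X-z)\xi(z)}.
\]
\end{proposition}

\begin{lemma}\label{lem:iterate}
Proposition \ref{prop:three} implies Theorem \ref{thm:free} with $K=4\nu^2$.
\end{lemma}
\begin{proof}
The argument is of Levinson--Domar type \cite{Domar}. By homogeneity, suppose that $\norm{(X-z)\xi(z)}\le1$ on $D=D(z_0,r)$. By passing to slightly smaller discs we may suppose that $\xi$ is bounded. Put $f=\log^+\norm\xi$, $d(z)=\dist(z,\partial D)$ and $S=\sup_Dd(z)f(z)$. For $\rho\le d(z)$, apply Proposition \ref{prop:three} on $D(z,\rho)$ to $\xi$ divided by $\exp\sup_{D(z,\rho)}f$. This gives
\[
f(z)\le\frac1\rho+\Big(1-\frac1\nu\Big)\sup_{D(z,\rho)}f .
\]
With $\rho=d(z)/(2\nu)$ we get $S\le2\nu+\frac{2\nu-2}{2\nu-1}S$. Hence $S\le4\nu^2$ and $f(z_0)\le4\nu^2/r$.
\end{proof}

\subsection{Notation and conventions}
For the rest of this section, suppose that Proposition \ref{prop:three} is false. For each $\nu$ choose a counterexample $(p,q,D,\xi)$. Every object below depends on $\nu$, which we suppress. Put
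\[
\epsilon=e^{-1/r}\norm{\xi(z_0)}\in(0,1/e],\qquad\text{so that}\quad\sup_D\norm{(X-z)\xi(z)}<\epsilon^\nu .
\]
Since $\norm X\le2$, this forces $|z_0|\le3$, so $|z|\le4$ on $D$.

We keep track of errors with the usual language of asymptotic scales. Fix a free ultrafilter on the set of indices $\nu$. All assertions are understood to hold for a set of indices in this ultrafilter, and constants do not depend on $\nu$.

\begin{definition}
A number, vector or operator is \textbf{moderate} if its norm is at most $\epsilon^{-k}$ for some constant $k$. It is \textbf{negligible} if its norm is at most $\epsilon^k$ for every constant $k$. We write $a\approx b$ if $a-b$ is negligible.
\end{definition}

Constants are moderate. Sums, square roots and moderate multiples of negligible quantities are negligible. A number that is not negligible has a moderate inverse. Since $r\ge e^{-1/r}\ge\epsilon$, the radius $r$ is not negligible.

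A \emph{point} is a choice of $z\in D(z_0,r/2)$ for each $\nu$, and lines and sets are understood in the same way. A quantity that is negligible at every point of a set is uniformly negligible on that set, because one can choose a nearly worst point for each $\nu$.

A point $z$ is \emph{good} if $\xi(z)\not\approx0$. For instance $z_0$ is good. At a good point put $\xi_z=\xi(z)/\norm{\xi(z)}$, so that $(X-z)\xi_z\approx0$. Two good points $z,w$ are \emph{linked} if $z\not\approx w$ and $\ip{\xi_z}{\xi_w}\not\approx0$. Holomorphy is used only in the following lemma.

\begin{lemma}\label{lem:generic}
Given finitely many good points and finitely many lines, there are a constant $c>0$ and a compact set $E\subset D(z_0,r/2)$ of area at least $r^2/2$ with the following property. Every point of $E$ is good, is linked to the given points, and has distance at least $cr$ from the given lines.
\end{lemma}
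\begin{proof}
Let $w$ be one of the given points. The function $\Phi(z)=-\log|\ip{\xi(z)}{\xi(w)}|$ is non-negative and superharmonic on $D$, and $\Phi(w)\le k\log(1/\epsilon)$ for a constant $k$. An automorphism of $D$ taking $z_0$ to $w$ has derivative bounded by $3$. The mean value inequality therefore gives $\int_D\Phi\le9\pi r^2\Phi(w)$. So $\Phi\le k'\log(1/\epsilon)$ outside a set of area at most $9\pi r^2k/k'$.

Add to the given lines one line through each given point. The $cr$-neighborhood of a line meets $D(z_0,r/2)$ in area at most $2cr^2$. Since $\pi/4>1/2$, it remains to take $k'$ large and $c$ small.
\end{proof}

\subsection{Approximate eigenvectors}

\begin{lemma}\label{lem:reducing}
Let $w$ be good. There is no projection $\Pi$ of rank $1$ or $2$ with $\Pi\xi_w=\xi_w$, $(1-\Pi)p\Pi\approx0$ and $(1-\Pi)q\Pi\approx0$.
\end{lemma}
\begin{proof}
Since $p$ and $q$ are Hermitian, such a projection satisfies $\Pi X\approx X\Pi$. Let $T$ be the compression of $X$ to its range. By Lemma \ref{lem:generic} there is a point $z$ linked to $w$ at distance at least $cr$ from the eigenvalues of $T$. Then $(T-z)\Pi\xi_z\approx0$ and $\det(T-z)\not\approx0$, so $\Pi\xi_z\approx0$. This contradicts $\ip{\xi_z}{\xi_w}\not\approx0$.
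\end{proof}

At a good point $z$, put $\zeta_z=(p-x)\xi_z$. Taking the real part of $\ip{(X-z)\xi_z}{\xi_z}\approx0$ gives the first of the following relations, and the other two are immediate:
\begin{equation}\label{eqn:zeta}
\ip{\zeta_z}{\xi_z}\approx0,\qquad\zeta_z\approx-i(q-y)\xi_z,\qquad(X-z)^*\xi_z\approx2\zeta_z .
\end{equation}
Hence, for any two good points,
\begin{equation}\label{eqn:cross}
\ip{\xi_z}{\zeta_w}\approx\tfrac12\ip{(X-w)\xi_z}{\xi_w}\approx\tfrac12(z-w)\ip{\xi_z}{\xi_w}.
\end{equation}
Lemma \ref{lem:reducing} in rank one shows that $\zeta_z\not\approx0$. Let $\Pi_z$ be the projection onto the span of $\xi_z,p\xi_z$, and let $\tilde\Pi_z$ be the projection onto the span of $\xi_z,q\xi_z$. Both have rank two, and $\Pi_z\approx\tilde\Pi_z$ by \eqref{eqn:zeta}. Also $\Pi_z\le\Cy_p(\xi_z)$ and $\tilde\Pi_z\le\Cy_q(\xi_z)$.

\begin{lemma}\label{lem:one}
At a good point, $e_0\Pi_z\approx0$ and $\tr(\Pi_ze_p)\approx1$, and
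\[
\norm{(\Cy_p(\xi_z)-\Pi_z)e_p}_2\approx0,\qquad\norm{(\Cy_q(\xi_z)-\Pi_z)e_q}_2\approx0 .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cyclic},
\begin{align*}
\tr(\Pi_ze_p)+\norm{(\Cy_p(\xi_z)-\Pi_z)e_p}_2^2&\le1,\\
\tr(\tilde\Pi_ze_q)+\norm{(\Cy_q(\xi_z)-\tilde\Pi_z)e_q}_2^2&\le1 .
\end{align*}
By \eqref{eqn:sum}, $\tr(\Pi_ze_p)+\tr(\tilde\Pi_ze_q)\approx2+\norm{e_0\Pi_z}_2^2$. All four claims follow.
\end{proof}

\begin{lemma}\label{lem:two}
For any two good points,
\[
(\Cy_p(\xi_w)-\Pi_w)\Pi_ze_p\approx0,\qquad(\Cy_q(\xi_w)-\Pi_w)\Pi_ze_q\approx0 .
\]
\end{lemma}
\begin{proof}
Substituting Lemma \ref{lem:one} into the identity of Lemma \ref{lem:cyclic} gives
\[
\norm{\Cy_p(\xi_w)\Pi_ze_p}_2^2\approx\tr(\Pi_w\Pi_ze_p),
\]
and likewise for $q$. We add the two relations. Since $\Pi_z(e_p+e_q)\approx\Pi_z$,
\begin{align*}
\norm{\Cy_p(\xi_w)\Pi_ze_p}_2^2+\norm{\Cy_q(\xi_w)\Pi_ze_q}_2^2&\approx\tr(\Pi_w\Pi_z)\\
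&\approx\norm{\Pi_w\Pi_ze_p}_2^2+\norm{\tilde\Pi_w\Pi_ze_q}_2^2 .
\end{align*}
The difference between the first and last expressions is exactly
\[
\norm{(\Cy_p(\xi_w)-\Pi_w)\Pi_ze_p}_2^2+\norm{(\Cy_q(\xi_w)-\tilde\Pi_w)\Pi_ze_q}_2^2 .\qedhere
\]
\end{proof}

We can now derive the vector form of \eqref{eqn:boundary}.

\begin{proposition}\label{prop:mg}
Let $z$ be good and put $m_z=\norm{e_p\xi_z}^2$. There is a moderate number $g_z\in\C$ such that
\begin{equation}\label{eqn:mg}
e_p\xi_z\approx\big(m_z+g_z(x-p)\big)\xi_z,\qquad e_q\xi_z\approx\big(1-m_z+ig_z(y-q)\big)\xi_z,
\end{equation}
and
\begin{equation}\label{eqn:variance}
m_z(1-m_z)\approx|g_z|^2\norm{\zeta_z}^2 .
\end{equation}
If $z$ and $w$ are linked, then
\begin{equation}\label{eqn:link}
2(m_z-m_w)+g_z\overline{(z-w)}+\bar g_w(z-w)\approx0 .
\end{equation}
\end{proposition}
\begin{proof}
Let $0\le\lambda_1\le\lambda_2$ be the eigenvalues of $\Pi_ze_p\Pi_z$ on the range of $\Pi_z$. By Lemma \ref{lem:one}, $\lambda_1+\lambda_2\approx1$. So $\Pi_ze_q\Pi_z\approx\Pi_z-\Pi_ze_p\Pi_z$ has the same eigenvalues up to negligible errors.

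Suppose that $\lambda_1\not\approx0$. Then both compressions have moderate inverses. Choose $w$ linked to $z$. Lemma \ref{lem:two} gives
\[
\Cy_p(\xi_w)\Pi_z\approx\Pi_w\Pi_z\approx\Cy_q(\xi_w)\Pi_z .
\]
Put $\eta=\Pi_w\xi_z$. Since $\Cy_p(\xi_w)$ commutes with $p$,
\[
p\eta\approx p\,\Cy_p(\xi_w)\xi_z=\Cy_p(\xi_w)p\xi_z\approx\Pi_wp\xi_z .
\]
Similarly $q\eta\approx\Pi_wq\xi_z$. Thus $(1-\Pi_w)p$ and $(1-\Pi_w)q$ are negligible on $\eta$, as they are on $\xi_w$. By \eqref{eqn:cross}, $\ip\eta{\zeta_w}=\ip{\xi_z}{\zeta_w}\not\approx0$, while $\ip{\xi_w}{\zeta_w}\approx0$. Every unit vector in the range of $\Pi_w$ is therefore a combination of $\xi_w$ and $\eta$ with moderate coefficients. This contradicts Lemma \ref{lem:reducing}.

Hence $\lambda_1\approx0$ and $\lambda_2\approx1$, and $\norm{(1-\Pi_z)e_p\Pi_z}^2=\max_j(\lambda_j-\lambda_j^2)\approx0$. Expanding in the nearly orthogonal basis $\xi_z,\zeta_z$, we obtain
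\[
e_p\xi_z\approx m_z\xi_z-g_z\zeta_z
\]
with $g_z$ moderate. Together with $e_q\xi_z\approx\xi_z-e_p\xi_z$ and \eqref{eqn:zeta}, this is \eqref{eqn:mg}. Taking norms gives \eqref{eqn:variance}. For \eqref{eqn:link}, substitute this expansion into $\ip{e_p\xi_z}{\xi_w}=\ip{\xi_z}{e_p\xi_w}$, use \eqref{eqn:cross}, and divide by $\ip{\xi_z}{\xi_w}$.
\end{proof}

If $g_z\approx0$, then \eqref{eqn:variance} gives $\xi_z\approx e_p\xi_z$ or $\xi_z\approx e_q\xi_z$. By \eqref{eqn:free} and \eqref{eqn:zeta}, it follows that $x\approx\tau(p)$ or $y\approx\tau(q)$. We fix a good point $z_1$ away from these two lines, so that $g_{z_1}\not\approx0$, and a point $z_2$ linked to $z_1$. Call a point \emph{generic} if it is linked to $z_1$ and $z_2$ and its distance from the line through them is not negligible.

\begin{lemma}\label{lem:affine}
There is a moderate real number $\kappa$ such that $g_z\approx g_{z_1}+\kappa(z-z_1)$ at every generic point.
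\end{lemma}
\begin{proof}
The imaginary part of \eqref{eqn:link} says that $\Im\big((g_z-g_w)\overline{(z-w)}\big)\approx0$ for linked points. So $g_{z_2}\approx g_{z_1}+\kappa(z_2-z_1)$ for a moderate real $\kappa$. At a generic point, the number $b=g_z-g_{z_1}-\kappa(z-z_1)$ then satisfies $\Im\big(b\,\overline{(z-z_j)}\big)\approx0$ for $j=1,2$. Up to sign, the determinant of this real linear system is twice the area of the triangle $zz_1z_2$, which is not negligible. Hence $b\approx0$.
\end{proof}

\subsection{When $g$ is not constant}

\begin{proposition}\label{prop:nonconstant}
The case $\kappa\not\approx0$ is impossible.
\end{proposition}
\begin{proof}
Suppose that $\kappa\not\approx0$. The function $g_{z_1}+\kappa(z-z_1)$ is real on one line and imaginary on another. By two applications of Lemma \ref{lem:generic}, choose generic points $z,z'$ that are linked to each other and away from these lines. We drop the subscripts and mark the quantities at $z'$ with primes. The real and imaginary parts of $g$ and $g'$ are not negligible, and $g\not\approx g'$. By \eqref{eqn:variance}, none of $m,1-m,m',1-m'$ is negligible.

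Put $u=e_p\xi$ and $v=e_q\xi$, and consider the linear functions
\[
l(t)=m+g(x-t),\qquad\tilde l(t)=1-m+ig(y-t).
\]
On $\R$ we have $|l|\ge m|\Im g|/|g|$ and $|\tilde l|\ge(1-m)|\Re g|/|g|$. So $\phi=1/l-1$ and $\psi=1/\tilde l-1$ have moderate supremum norms. Since $u+v\approx\xi$, \eqref{eqn:mg} gives $v\approx\phi(p)u$ and $u\approx\psi(q)v$. By \eqref{eqn:free},
\[
\ip v{v'}\approx\ip\phi{\phi'}\ip u{u'},\qquad\ip u{u'}\approx\ip\psi{\psi'}\ip v{v'},
\]
where the inner products of functions are taken in $L^2(\mu_p)$ and $L^2(\mu_q)$. The sum $\ip u{u'}+\ip v{v'}\approx\ip\xi{\xi'}$ is not negligible, so
\[
\ip\phi{\phi'}\ip\psi{\psi'}\approx1 .
\]
The same computation at a single point gives $\norm\phi\norm\psi\approx1\approx\norm{\phi'}\norm{\psi'}$. Both Cauchy--Schwarz inequalities are therefore equalities up to negligible errors. In particular $\phi\approx b\phi'$ in $L^2(\mu_p)$ for a moderate number $b$.

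Multiplying by $ll'$, we find that the polynomial
\[
F=l'-bl+(b-1)ll'
\]
is negligible in $L^2(\mu_p)$. Hence $F(p)\xi\approx l(p)^{-1}F(p)u\approx0$. If $b\approx1$, this reads $(l'-l)(p)\xi\approx0$, and pairing with $\zeta$ gives $(g-g')\norm\zeta^2\approx0$, which is false. So the leading coefficient $(b-1)gg'$ of $F$ is not negligible. It follows that $(1-\Pi_z)p^2\xi\approx0$, and so $(1-\Pi_z)p\Pi_z\approx0$.

The same argument with $\psi,\psi'$ gives $(1-\Pi_z)q\Pi_z\approx0$. This contradicts Lemma \ref{lem:reducing}.
\end{proof}

\subsection{When $g$ is constant}

\begin{proposition}\label{prop:constant}
The case $\kappa\approx0$ is impossible.
\end{proposition}
\begin{proof}
Suppose that $\kappa\approx0$, and put $g=g_{z_1}\not\approx0$. Define functions on $\C$ by
\[
m(z)=m_{z_1}-\Re\big(\bar g(z-z_1)\big),\quad\omega_p(z)=x+\frac{m(z)}g,\quad\omega_q(z)=y+\frac{1-m(z)}{ig}.
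\]
Direct computation shows that $\omega_p$ and $\omega_q$ are complex affine functions of $z$, with slopes $i\Im g/g$ and $\Re g/(ig)$. At a generic point, Lemma \ref{lem:affine} and \eqref{eqn:link} give $g_z\approx g$ and $m_z\approx m(z)$. So
\begin{equation}\label{eqn:omega}
e_p\xi_z\approx g(\omega_p(z)-p)\xi_z,\qquad e_q\xi_z\approx ig(\omega_q(z)-q)\xi_z .
\end{equation}
By \eqref{eqn:variance}, the numbers $m(z)\approx\norm{e_p\xi_z}^2$ and $1-m(z)\approx\norm{e_q\xi_z}^2$ are positive and not negligible.

One of the two slopes has modulus at least $1/2$. The rest of the argument is symmetric under exchanging $(p,g,m,\omega_p)$ with $(q,ig,1-m,\omega_q)$, so we assume that $|\Im g|\ge|g|/2$. Use Lemma \ref{lem:generic} to choose a set $E$ of generic points at distance at least $cr$ from the line $\Im\omega_p=0$. On $E$ we may invert $\omega_p(z)-p$ in \eqref{eqn:omega} and pair with $e_p\xi_z$. By \eqref{eqn:free}, this gives
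\begin{equation}\label{eqn:flat}
G_p(\omega_p(z))\approx g\qquad\text{uniformly on }E .
\end{equation}

Let $\gamma=|\Im(1/g)|$. Since $\Im\omega_p(z)=m(z)\Im(1/g)$, the set $\omega_p(E)$ lies in the same half-plane as $1/g$. It has area at least $r^2/8$ and diameter at most $r$, and its distance $h$ from $\R$ satisfies $cr/2\le h\le\gamma$. In particular $|\Im\omega_p|\le Ch$ on $E$. By Lemma \ref{lem:cauchy} and \eqref{eqn:flat},
\begin{equation}\label{eqn:large}
\frac\gamma h\log\Big(1+\frac{Ch}r\Big)\ge k\log\frac1\epsilon\qquad\text{for every constant }k .
\end{equation}
There are three cases.

\emph{Case 1: $|g|\ge1/16$.} Then $\gamma\le16$, so the left-hand side of \eqref{eqn:large} is at most $C/r\le C\log(1/\epsilon)$. This is a contradiction.

\emph{Case 2: $m\ge1/2$ somewhere on $E$.} Then $\gamma\le Ch$. Since $h/r$ is moderate, the left-hand side of \eqref{eqn:large} is again at most $C\log(1/\epsilon)$.

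\emph{Case 3: $|g|<1/16$ and $m<1/2$ on $E$.} Then $|\omega_q|\ge4$ on $E$, so we may invert $\omega_q(z)-q$ in \eqref{eqn:omega}. Pairing with $e_q\xi_z$, and separately taking norms, we get
\begin{equation}\label{eqn:far}
G_q(\omega_q(z))\approx ig,\qquad|g|^2\approx(1-m(z))\int\frac{d\mu_q(t)}{|\omega_q(z)-t|^2}.
\end{equation}
For $|\omega|,|\omega'|\ge4$ and $|t|\le1$, the number $(1-t/\omega)^{-1}(1-t/\omega')^{-1}$ is within $7/9$ of $1$. Therefore
\[
|G_q(\omega)-G_q(\omega')|\ge\frac{2|\omega-\omega'|}{9|\omega\omega'|}.
\]
The first relation in \eqref{eqn:far} now gives $\omega_q(z)\approx\omega_q(z')$ for all points $z,z'$ of $E$, and the second gives $m(z)\approx m(z')$. But $E$ has width at least $r/2$ in every direction, so $m$ varies on $E$ by at least $|g|r/2\not\approx0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Propositions \ref{prop:nonconstant} and \ref{prop:constant} exclude both possibilities for $\kappa$. So the sequence of counterexamples does not exist, and Proposition \ref{prop:three} holds. Now apply Lemma \ref{lem:iterate}.
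\end{proof}

\section{Stability of $X_n=P_n+iUQ_nU^*$}\label{sec:matrix}

We now prove the matrix version of Theorem \ref{thm:free}. No convergence of the spectra of $P_n$ and $Q_n$ is assumed.

\begin{theorem}\label{thm:matrix}
For every $A>0$ there is a constant $K_A$ with the following property. Let $n\ge2$ and let $P_n,Q_n\in M_n(\C)$ be Hermitian contractions. With probability at least $1-n^{-A}$, both $X_n$ and $X_n^*$ are $K_A$-stable.
\end{theorem}

We first prove a bound that is polynomial in $n$, which suffices for discs of radius $O(1/\log n)$. For larger discs we compare $X_n$ with its free model, and use the polynomial bound to remove the error of the comparison.

\subsection{A polynomial bound}
Small rotations were used to bound inverses of Haar-distributed matrices in \cite{RV}. Here rotations of rank one are enough.

\begin{lemma}\label{lem:poly}
There is a universal $C$ such that $\E\int_{|z|\le4}\norm{(X_n-z)^{-1}}^{1/2}\,d^2z\le Cn^3$.
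\end{lemma}
\begin{proof}
For almost every $z$, the matrix $Y=X_n-z$ is almost surely invertible. Fix such a $z$ and put $R=Y^{-1}$ and $Q=UQ_nU^*$. Let $s=\norm R^{-1}$ and choose unit vectors with $Yv=su$ and $Y^*u=sv$. Since $Y^*=Y-2i(Q-y)$,
\[
s^{-1}Y^*v-sRv=[Y^*,R]u=-2i[Q,R]u .
\]
So $\norm{Y^*v}\le s(1+2\norm{[Q,R]})$. As $Y+Y^*=2(P_n-x)$, it follows that
\begin{equation}\label{eqn:commutator}
\dist(x,\sigma(P_n))\,\norm R\le1+\norm{[Q,R]}.
\end{equation}

Let $w$ be a deterministic unit vector and $W_t=1+(e^{it}-1)ww^*$. Then
\[
f(t):=\det(P_n-z+iW_tQW_t^*)=e^{-it}\det\big((P_n-z)W_t+iW_tQ\big).
\]
The last matrix is $Y$ plus $e^{it}-1$ times a matrix of rank at most two. So $e^{it}f(t)$ is a non-zero polynomial of degree at most two in $e^{it}$. Factoring it gives $\int_0^{2\pi}|f'/f|^{1/2}dt\le C$. By Jacobi's formula, $-f'(t)/f(t)$ is the value of $\ip{[Q,R]w}w$ when $U$ is replaced by $W_tU$. Invariance of Haar measure gives $\E|\ip{[Q,R]w}w|^{1/2}\le C$.

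By polarization the same bound holds for each entry of $[Q,R]$, so $\E\norm{[Q,R]}^{1/2}\le Cn^2$. Combine this with \eqref{eqn:commutator} and $\int_{-4}^4\dist(x,\sigma(P_n))^{-1/2}dx\le Cn$.
\end{proof}

\subsection{Comparison with the free model}
We use the following weakened form of a theorem of Parraud \cite[Theorem 1.1]{Parraud}.

\begin{theorem}\label{thm:parraud}
Fix $L>0$ and a self-adjoint non-commutative $*$-polynomial $F$. Let $Z$ be a tuple of deterministic matrices in $M_n(\C)\otimes M_k(\C)$ of norm at most $L$, and let $u$ be a Haar unitary free from $M_n(\C)$. For $n\ge2$ and every smooth $f$ supported in $[-L,L]$,
\[
\Big|\E\frac{\tr f(F(U\otimes1,Z))}{nk}-\Big(\tau\otimes\frac{\tr}k\Big)f(F(u\otimes1,Z))\Big|\le C_{F,L}\frac{k^2\log^2n}{n^2}\norm f_{C^7}.
\]
\end{theorem}

\begin{lemma}\label{lem:compare}
There are universal constants $K_1,n_0$ such that for $n\ge n_0$ the following holds with probability at least $1-e^{-\sqrt n}$. For every disc $D=D(z_0,s)$ with $|z_0|\le4$ and $s\le1$, and every holomorphic $\xi:D\to\C^n$,
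\[
\norm{\xi(z_0)}\le e^{K_1/s}\Big(\sup_D\norm{(X_n-z)\xi(z)}+n^{-1/20}\sup_D\norm\xi\Big).
\]
\end{lemma}
\begin{proof}
Let $k=\lceil\log_2n\rceil+1$ and $\rho=s/2$. For an operator $T$ and a tuple of vectors $\vec\xi=(\xi_0,\dots,\xi_{k-1})$, put
\[
\mathcal L_T\vec\xi=\big((T-z_0)\xi_j-\rho\xi_{j-1}\big)_{j=0}^k,\qquad\xi_{-1}=\xi_k=0 .
\]
If $\xi(z)=\sum_{j<k}\xi_j\big((z-z_0)/\rho\big)^j$, these are the coefficients of $(T-z)\xi(z)$. So this function has norm at most $2\norm{\mathcal L_T\vec\xi}$ on $D(z_0,\rho/2)$.

Theorem \ref{thm:free} applies to $X=P_n+iuQ_nu^*$. With $E_0$ the projection onto the coordinate $\xi_0$, it gives
\begin{equation}\label{eqn:positive}
\mathcal L_X^*\mathcal L_X-\tfrac14e^{-4K/\rho}E_0\ge0 .
\end{equation}
The left-hand side is a fixed self-adjoint polynomial in $u\otimes1$ and in uniformly bounded elements of $M_n(\C)\otimes M_k(\C)$. Let $\lambda$ be its smallest eigenvalue when $u$ is replaced by $U$.

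Apply Theorem \ref{thm:parraud} to a function $f\ge0$ that vanishes on $[0,\infty)$, equals $1$ at every possible eigenvalue below $-n^{-1/10}$, and satisfies $\norm f_{C^7}\le Cn^{7/10}$. We get
\[
\mathbb P(\lambda\le-n^{-1/10})\le Ck^3n^{-3/10}\log^2n\le\tfrac12
\]
for large $n$. The function $\lambda$ is Lipschitz in $U$ for the Hilbert--Schmidt norm, with a universal constant. Concentration on the unitary group \cite[Corollary 17]{MM} bounds the probability of a deviation $t$ from the median by $Ce^{-cnt^2}$. So $\mathbb P(\lambda\le-2n^{-1/10})\le Ce^{-cn^{4/5}}$. Since $\lambda$ is also Lipschitz in $(z_0,\rho)$, a union bound over a net of mesh $1/n$ shows that, with the stated probability, $\lambda\ge-3n^{-1/10}$ for all $(z_0,\rho)$. On this event,
\[
\norm{\xi_0}\le2e^{2K/\rho}\big(\norm{\mathcal L_{X_n}\vec\xi}+2n^{-1/20}\norm{\vec\xi}\big).
\]

Now let $\xi$ be holomorphic on $D$, with $\norm\xi\le\Lambda$ and $\norm{(X_n-z)\xi(z)}\le\delta$. Let $\vec\xi$ consist of its first $k$ Taylor coefficients in the variable $(z-z_0)/\rho$. Parseval's identity and Cauchy's estimate give $\norm{\vec\xi}\le\Lambda$ and $\norm{\mathcal L_{X_n}\vec\xi}\le\delta+2^{1-k}\Lambda\le\delta+\Lambda/n$. The lemma follows with $K_1=4K+2$.
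\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Since $X_n^*$ has the same form as $X_n$, it suffices to treat $X_n$ with failure probability $n^{-A}/2$. Let $\xi$ be holomorphic on $D(z_0,r)$, where $r\le1$, with $\norm{(X_n-z)\xi(z)}\le1$. We may assume $|z_0|\le3$, since otherwise $\norm{\xi(z_0)}\le1$. Put $\Lambda(t)=\max_{|z-z_0|\le t}\norm{\xi(z)}$.

Outside an event of probability $n^{-A}/4$, the integral in Lemma \ref{lem:poly} is at most $Cn^{A+3}$. The function $\norm\xi^{1/2}$ is subharmonic and bounded by the integrand. The mean value inequality on discs of radius $r/2$ gives
\begin{equation}\label{eqn:apriori}
\Lambda(r/2)\le(n/r)^b
\end{equation}
for an integer $b$ depending only on $A$.

Put $J=80b$. Choose $K_2\ge80JK_1$ so large that $\log n>K_2$ implies $n\ge n_0$ and $e^{-\sqrt n}\le n^{-A}/4$. If $r\log n\le K_2$, then \eqref{eqn:apriori} gives $\norm{\xi(z_0)}\le e^{b(K_2+1)/r}$.

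If $r\log n>K_2$, we work on the event of Lemma \ref{lem:compare} and take $s=r/(2J)$. Then $e^{K_1/s}\le n^{1/40}$, so
\[
\Lambda(t)\le e^{2JK_1/r}+n^{-1/40}\Lambda(t+s),\qquad0\le t\le r/2-s .
\]
Iterate this $J$ times and use \eqref{eqn:apriori} and $1/r\le n$. We obtain
\[
\norm{\xi(z_0)}\le Je^{2JK_1/r}+n^{-2b}(n/r)^b\le Je^{2JK_1/r}+1 .
\]
Neither event depends on the disc or on $\xi$, so the theorem follows.
\end{proof}

\section{Support of the Brown measure and the Schur form}\label{sec:structure}

Since $X^*=p+i(-q)$, the next theorem applies to $X$ with a universal $K$. It applies to $X_n$, with $K=K_A$, on the event of Theorem \ref{thm:matrix}.

\begin{theorem}\label{thm:structure}
Let $T\in(M,\tau)$ with $\norm T\le2$, and suppose that $T$ and $T^*$ are $K$-stable. The following hold with $C$ depending only on $K$.
\begin{enumerate}
\item $T$ is decomposable and $\sigma(T)=\supp\mu_T$. Every restriction $S$ of $T$ to a non-zero closed invariant subspace satisfies
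\[
\norm{(S-z)^{-1}}\le\exp\big(C/\dist(z,\sigma(S))\big),\qquad z\notin\sigma(S).
\]
If $\norm{T'-T}\le\epsilon<1$, then $\sigma(T')$ lies within $C/\log(1/\epsilon)$ of $\supp\mu_T$.
\item $T=N+V$, where $N\in M$ is normal with distribution $\mu_T$ and $\norm{V^k}^{1/k}\le C/\log k$ for $k\ge2$. If $T$ is a matrix, then $N$ and $V$ are the diagonal and strictly upper triangular parts of a Schur form of $T$.
\item $\norm{\,|T^k|^{1/k}-|T|_\infty}\le C/\sqrt k$ for $k\ge1$.
\end{enumerate}
\end{theorem}

For the second part we need to control the diagonal blocks of $T$. These are restrictions of quotients, and stability does not pass to quotients automatically.

\subsection{Diagonal blocks}
Fix a square grid of mesh $h\le1$. Call a Borel set \emph{adapted} if each open square of the grid is either contained in it or disjoint from it.

\begin{lemma}\label{lem:block}
Let $T$ be as in Theorem \ref{thm:structure} and let $B_1\subset B_2$ be adapted. Let $Y$ be the compression of $T$ to the range of $P(T,B_2)-P(T,B_1)$. Then $\sigma(Y)\subset\overline{B_2\setminus B_1}$, and $\norm{(Y-z)^{-1}}\le e^{C/h}$ whenever $\dist(z,B_2\setminus B_1)\ge h$.
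\end{lemma}
\begin{proof}
We first show that for adapted $B$, the operator $T^B$ satisfies the stability inequality with a constant $C=C(K)$ on discs $D=D(z_0,r)$ with $r\le h$. Put $P=P(T,B)$. Let $\xi:D\to(1-P)H$ be holomorphic with $\norm{(T^B-z)\xi(z)}\le1$. As before we may assume that $\xi$ is bounded. For $w\in D$ let $\rho(w)$ be the distance from $w$ to the union of $\partial D$ and the grid lines. We claim that $\norm{\xi(w)}\le e^{K/\rho(w)}$ when $\rho(w)>0$.

If $D(w,\rho(w))\subset B$, then this disc misses $\sigma(T^B)$ by Theorem \ref{thm:known}. Since $(T^B)^*$ is a restriction of $T^*$, the claim follows from Lemma \ref{lem:resolvent}. Otherwise the disc is disjoint from $B$ and misses $\sigma(T_B)$. On it, put
\[
\tilde\xi(z)=\xi(z)-(T_B-z)^{-1}P(T-z)\xi(z).
\]
Then $(T-z)\tilde\xi=(T^B-z)\xi$ and $\xi=(1-P)\tilde\xi$, so the claim follows from the stability of $T$.

The subharmonic function $f=\log^+\norm\xi$ therefore satisfies $I:=\int_Df^{1/2}\le Cr^{3/2}$, because at most six grid lines meet $D$. Let $d(z)=\dist(z,\partial D)$ and $S=\sup_Dd^4f$. The mean value inequality on $D(z,d(z)/2)$ gives
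\[
f(z)\le\frac{4I}{\pi d(z)^2}\Big(\frac{16S}{d(z)^4}\Big)^{1/2}.
\]
So $S\le(16I/\pi)^2$ and $f(z_0)\le C/r$, as required.

The operator $Y$ is a restriction of $T^{B_1}$. By \eqref{eqn:dual}, $Y^*$ is a restriction of an operator of the same kind built from $T^*$. Thus $Y$ and $Y^*$ have property $(\beta)$, and $\sigma(Y)=\supp\mu_Y$ by Theorem \ref{thm:known}. By \eqref{eqn:additive}, $\mu_Y$ is concentrated on $B_2\setminus B_1$. The resolvent bound follows as in Lemma \ref{lem:resolvent}, with $r=h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\begin{proof}[Proof of \textup{(1)}]
The first assertions follow from Theorem \ref{thm:known} and Lemma \ref{lem:resolvent}. For the last one, note that $z\in\sigma(T')\setminus\sigma(T)$ implies $\norm{(T-z)^{-1}}\ge1/\epsilon$.
\end{proof}

\begin{proof}[Proof of \textup{(2)}]
We construct $N$ as in \cite{DSZ}. Divide $[-4,4)^2$ repeatedly into four half-open squares, and order the squares of each level lexicographically by their ancestry. For a square $S$, let $B_S$ be the union of the earlier squares of the same level. Put
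\[
E_S=P(T,B_S\cup S)-P(T,B_S),\qquad Y_S=E_STE_S .
\]
Then $\tau(E_S)=\mu_T(S)$, and $E_S$ is the sum of the projections of the four children of $S$. At each level, $T$ is block upper triangular with diagonal blocks $Y_S$.

Let $z_S$ be the center of $S$. The sums $\sum z_SE_S$ over successive levels converge in norm to a normal operator $N$ with distribution $\mu_T$. It commutes with each $E_S$, and $\norm{(N-z_S)E_S}$ is at most the side length of $S$. Put $V=T-N$.

Let $\lambda\ne0$, and let $h$ be the largest side length that does not exceed $\min(|\lambda|,1)/4$. Let $S$ have side $h$, and let $S'\subset S$ be a square of a later level. Then $\dist(z_{S'}+\lambda,S)\ge h$, so Lemma \ref{lem:block} gives
\[
\norm{(Y_S-z_{S'}-\lambda)^{-1}}\le\Lambda:=e^{C/h},
\]
where we take $C\ge1$. Since $\sigma(Y_S)$ lies in the convex set $\overline S$, Runge's theorem shows that this inverse is a norm limit of polynomials in $Y_S$. It is therefore block upper triangular at the level of $S'$, and so $\norm{(Y_{S'}-z_{S'}-\lambda)^{-1}}\le\Lambda$.

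Take the first level whose side is at most $1/(2\Lambda)$. It has at most $C\Lambda^2$ squares. At this level each diagonal block of $V-\lambda$ has an inverse of norm at most $2\Lambda$. A finite Neumann series shows that $V-\lambda$ is invertible, with inverse of norm at most $(C\Lambda)^{C\Lambda^2}$. Thus $\sigma(V)=\{0\}$, and for a constant $C_1=C_1(K)$,
\[
\norm{(V-\lambda)^{-1}}\le\exp\big(e^{C_1/|\lambda|}\big),\qquad0<|\lambda|\le1 .
\]
When $\log k\ge C_1$, Cauchy's formula on the circle $|\lambda|=C_1/\log k$ gives $\norm{V^k}\le(eC_1/\log k)^k$. For the remaining $k$, use $\norm V\le4$.

If $T$ is a matrix, then at a deep enough level each square contains at most one point of $\sigma(T)$. On each diagonal block $N$ is then scalar and $V$ is nilpotent. Triangularizing these blocks gives a Schur form.
\end{proof}

\begin{proof}[Proof of \textup{(3)}]
Put $d=k^{-1/2}$ and $P_j=P(T,\{|z|\le jd\})$ for $-1\le j\le\lceil2/d\rceil$. Let $T_j$ be the compression of $T$ to $(1-P_{j-1})H$. Theorem \ref{thm:known}, Lemma \ref{lem:resolvent} for $T$ and $T^*$, and Cauchy's formula give
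\[
\norm{T^kP_j}\le4e^{K/d}\big((j+1)d\big)^k,\qquad\norm{T_j^{-k}}\le4e^{K/d}\big((j-2)d\big)^{-k},
\]
the second for $j\ge3$. Also $\norm{(P_j-P_{j-1})\eta}\le\norm{T_j^{-k}}\norm{T^k\eta}$ for every $\eta$, and $(j-1)d\le|T|_\infty\le jd$ on the range of $P_j-P_{j-1}$. Summing over $j$, we obtain
\[
e^{-C/d}(|T|_\infty-2d)_+^{2k}\le T^{*k}T^k\le e^{C/d}(|T|_\infty+2d)^{2k}.
\]
The function $t\mapsto t^{1/(2k)}$ is operator monotone and $1/(kd)=d$, so the claim follows.
\end{proof}

In particular, the atomic operators of \cite{Zhou2} determine the support of the Brown measure in general, at a uniform rate.

\begin{corollary}
Let $X=p+iq$ be as in Definition \ref{def:X} and let $k\ge2$. Let $X'=p'+iq'$, where $p'$ and $q'$ are obtained by rounding $p$ and $q$ to the nearest multiple of $1/k$. The Hausdorff distance between $\supp\mu_X$ and $\supp\mu_{X'}$ is at most $C/\log k$, with $C$ universal.
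\end{corollary}
\begin{proof}
The operators $p',q'$ are free Hermitian contractions and $\norm{X-X'}\le1/k$. Apply part (1) of Theorem \ref{thm:structure} to both $X$ and $X'$.
\end{proof}

\section{When $p$ and $q$ have finitely many atoms}\label{sec:atoms}

Finally, we show that the exponent $1/r$ in Theorems \ref{thm:free} and \ref{thm:matrix}, and the corresponding exponent in \eqref{eqn:resolvent}, has the correct order. The examples imitate the Volterra operator.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $z=3i/k$. There are free Hermitian contractions $p$ with $k$ atoms and $q$ with $2$ atoms such that
\[
\dist(z,\sigma(X))\ge1/k,\qquad\norm{(X-z)^{-1}}\ge2^{k-3}.
\]
For suitable Hermitian contractions $P_n,Q_n$, the same inequalities hold for $X_n$ with probability tending to $1$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $T$ be the $k\times k$ upper triangular matrix with $i/k$ on the diagonal and $2i/k$ everywhere above it. If $S$ is the nilpotent shift, then
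\[
T-z=-\frac{2i}k(1-2S)(1-S)^{-1}.
\]
So the upper right entry of $(T-z)^{-1}$ has modulus $k2^{k-3}$. The distance from $z$ to $\sigma(T)\cup\R$ is $2/k$.

The real part of $T$ is a contraction, and the imaginary part is the projection onto the constant vectors. No eigenvector of $\Re T$ is orthogonal to the constant vectors, since $T$ has no real eigenvalue. In a suitable orthonormal basis, therefore,
\[
T=\operatorname{diag}(\alpha_1,\dots,\alpha_k)+i\big(\sqrt{a_ja_l}\big)_{j,l},
\]
where the $\alpha_j\in[-1,1]$ are distinct, $a_j>0$ and $\sum a_j=1$.

Let $p$ have distribution $\sum a_j\delta_{\alpha_j}$ and spectral projections $f_j$. Let $q$ be a projection of trace $t$, free from $p$. By the law of two free projections \cite{VDN}, for small $t$ the spectrum of $qf_jq$ in $qMq$ is the interval with endpoints $a_j+t-2a_jt\pm2\sqrt{a_jt(1-a_j)(1-t)}$. Thus
\begin{equation}\label{eqn:small}
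\norm{qf_jq-a_jq}\to0\qquad(t\to0).
\end{equation}
The partial isometries $w_j=f_jq(qf_jq)^{-1/2}$ have initial projection $q$ and orthogonal ranges, and $pw_j=\alpha_jw_j$. Since $q=\sum w_j(qf_jq)^{1/2}$, the norm distance from $q=qq^*$ to $\tilde q=\sum_{j,l}\sqrt{a_ja_l}\,w_jw_l^*$ tends to $0$.

The operator $p+i\tilde q$ is the direct sum of copies of $T$ and a Hermitian operator. Its resolvent on $\overline{D(z,1/k)}$ is bounded independently of $t$, and has norm at least $k2^{k-3}$ at $z$. Both inequalities follow for small $t$.

For the matrices, let $P_n$ have the eigenvalues $\alpha_j$ with proportions tending to $a_j$, and let $Q_n$ be a projection of rank one. By the law of large numbers, \eqref{eqn:small} holds in probability for $q=UQ_nU^*$ as $n\to\infty$. The rest of the argument is unchanged.
\end{proof}

\end{document}
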